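\documentclass[10pt,letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{remrk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\hs}{\bm{h}_*}
\newcommand{\bit}{\mathrm{bit}}

\title{Sparse Learning with Stationary Colored Inputs:\\ A Superpolynomial Sample Gap under a Noisy--Parity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A filter of length $m$ with $s$ non--zero taps can be learned from $O(s\log m)$ independent measurements, whatever the spectrum of its stationary Gaussian input. Greedy and $\ell_1$ methods achieve this efficiently when the input is nearly white. This paper studies the cost of efficient learning for colored inputs, in terms of the number $K$ of monotone pieces of the spectral density. First, we assume that a block--structured version of learning parity with noise is subexponentially hard. For every constant $C$, we construct ARMA inputs with $K\geq(s\log m)^C$, and $s$--sparse filters, for which no polynomial--time learner predicts noticeably better than the zero filter from $o(K)$ measurements. The learner may know the spectrum and may use a dense or nonlinear predictor. Next, with no hardness assumption, we give a polynomial--time algorithm for known spectra and independent regressors. It needs $sK$ measurements, up to logarithmic factors, whatever the eigenvalue spread. Under the hardness assumption, the exponent of $K$ in this bound is optimal.
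\end{abstract}

\begin{IEEEkeywords}
System identification, Compressed sensing, Colored inputs, Adaptive filters, Computational lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Echo paths and multipath channels have long impulse responses with few active taps. The signals that excite them, such as speech or pulse--shaped data, are seldom white. Sparsity--aware learning aims to identify such systems from a number of measurements that depends mainly on the number $s$ of active taps, and only weakly on the length $m$.

The standard guarantees for greedy methods \cite{Fouc} and $\ell_1$ methods \cite{Wain} require well--conditioned regressors. The distributed greedy schemes of Chouvardas, Mileounis, Kalouptsidis and Theodoridis \cite{CMKT} are typical. Their batch algorithm is analyzed under a Restricted Isometry Property. Their online algorithm exploits the Toeplitz form of the autocorrelation matrix to save computation and bandwidth, but it is proved to find the support only for a white input. This raises a question. Can stationarity take the place of whiteness, for \emph{some} efficient algorithm?

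For ill--conditioned designs, efficient methods are known when the inverse covariance has small treewidth \cite{KKMR21}, when few eigenvalues are outliers \cite{KKMR23}, and when the support is random \cite{CMS}. A single flat band corresponds to estimating a sum of exponentials, which is tractable without any separation condition \cite{CQXY,Ost}. On the negative side, the results of \cite{ZWJ,FKT,GVV,LMW} concern algorithms that must return a sparse vector. For unrestricted estimates, the conditional bounds of \cite{KKMR24,BDT} reach about $s^2$ samples. The account in \cite{CMS} lists no stronger bound against general algorithms, even for arbitrary covariance matrices. Moreover, the known hard instances are not Toeplitz.

This paper answers the question in the negative, assuming that a block--structured noisy parity problem is subexponentially hard. Under this assumption, no efficient algorithm learns from $(s\log m)^{O(1)}$ measurements for all stationary Gaussian inputs, even if the spectrum is known. In particular, the same holds for sparse regression with general Gaussian designs. The bound obtained is $\Omega(K)$, where $K$ counts the monotone pieces of the spectral density and may exceed any fixed power of $s\log m$. Conversely, we prove unconditionally that $sK$ independent measurements suffice for a known spectrum, up to logarithmic factors. The eigenvalue spread plays no part in this upper bound.

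Section II states the problem. Section III constructs the hard inputs and filters, and Section IV describes the algorithm. The assumptions and results are collected in Section V, and Section VI concludes. All proofs are in the appendices.

\textit{Notation:} Vectors and matrices are boldface, $[n]=\{1,\ldots,n\}$ and $\jj^2=-1$. The Euclidean and $\ell_1$ norms are $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_1$, and $\log$ is to base two. For an integer $A\geq0$, $\bit_\beta(A)=\lfloor A/2^\beta\rfloor \bmod 2$. A quantity is $t^{-\omega(1)}$ if it decays faster than every power of $t$.

\section{Problem Formulation}
Each node $k\in[N]$ of a network is driven by an independent copy $a_k(\cdot)$ of a zero--mean stationary Gaussian process with
\[
\E[a_k(n)a_k(n-\tau)]=\int_0^\pi\cos(\tau\omega)\psi(\omega)\,d\omega,\qquad \int_0^\pi\psi(\omega)\,d\omega=1 .
\]
The regressor $\bm{a}_k(n)=[a_k(n),\ldots,a_k(n-m+1)]^T$ has a Toeplitz covariance matrix $\bm{R}$. For $n=1,\ldots,l_k$, the node observes $\bm{a}_k(n)$ and
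\begin{equation}
y_k(n)=\bm{a}_k^T(n)\hs+v_k(n). \label{model}
\end{equation}
Here $\hs\in\R^m$ has at most $s$ non--zero entries, and the noise terms are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and independent of the inputs. The lengths $l_k$ are arbitrary but fixed, and $T=\sum_k l_k$ is the number of measurements. The case $N=1$ is a single tapped delay line. The case $l_k=1$ gives independent regressors. We say that $\psi$ has \emph{$K$ pieces} if $[0,\pi]$ splits into at most $K$ intervals on each of which $\psi$ is monotone.

A \emph{learner} is a randomized algorithm that receives $\psi$, $s$, $\sigma$, all $T$ measurements, and a fresh independent regressor $\bm{a}_0(1)$. Real numbers are supplied to $m^{O(1)}$ binary digits. It returns a prediction $\hat y$, whose excess mean square error is
\[
\mathrm{EMSE}=\E\big[(\hat y-\bm{a}_0^T(1)\hs)^2\big].
\]
For a linear estimate $\hat{\bm h}$, this equals $\E[(\hat{\bm h}-\hs)^T\bm{R}(\hat{\bm h}-\hs)]$. The zero filter attains $\hs^T\bm{R}\hs$. Since a learner sees all the data, a lower bound for learners covers every efficient batch or online cooperation protocol.

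\subsection{The Benchmark: Exhaustive Search}
With independent regressors and $T\geq cs\log m$, least squares over all supports of size $s$ has error $O(\sigma^2s\log m/T)$ with high probability. This holds for every $\bm{R}$ (see, \textit{e.g.,} \cite{KKMR21}), but takes time $m^{O(s)}$. Any larger sample requirement for independent regressors is therefore due to computation alone.

\section{A Hard Identification Problem}
We construct a sparse filter whose response at $r$ frequencies equals, up to a delay, $r$ random signs, with $r\gg s\log m$. The input power is concentrated at these frequencies. If the frequencies appear unrelated to the signs, an efficient learner faces $r$ unknowns.

As in other cryptographic obstacles to learning \cite{KV}, the frequencies act as ciphertexts and the filter as the key. Two features make this case difficult. Decryption must be a plain sum of contributions of the taps. Also, a tap position has only $\log m$ bits, so the learner can try all values of any constant number of positions.

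\subsection{Noisy Parities with a Block Pattern}
Fix $\gamma\in(0,1/2)$ and an integer $P\geq2$. For a growing integer $\kappa$, put
\[
t=2^\kappa,\qquad \Delta=2^{\lfloor\gamma\kappa\rfloor},\qquad M=t\Delta .
\]
A \emph{pattern} assigns to each pair $(e,p)\in[M]\times[P]$ an index $i(e,p)\in[t]$ and a vector $\bm\xi(e,p)\in\{0,1\}^\kappa$. A \emph{secret} consists of the following independent variables: uniform $\bm w_1,\ldots,\bm w_t\in\{0,1\}^\kappa$, uniform bits $z_1,\ldots,z_M$, and noise bits $\eta(e,p)$, each equal to one with probability $1/\Delta$. The associated noisy parities are
\begin{equation}
b(e,p)=\langle\bm\xi(e,p),\bm w_{i(e,p)}\rangle+\eta(e,p)+z_e \pmod 2. \label{lpn}
\end{equation}
Assumption 1 below states that they look uniform to circuits of size $2^{t^\alpha}$, for some $\alpha\in(0,1)$. Given a constant $C\geq2$, set
\begin{equation}
L=\lceil 4C/\gamma\rceil,\qquad d=\lceil 4LC/\alpha\rceil,\qquad P=(3d)^L,\qquad \lambda=(L+3)\kappa. \label{par}
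\end{equation}
We let $\kappa\to\infty$ through multiples of $d$. One fixed pattern is used throughout.

\subsection{The Compression Step}
Given a secret, the \emph{record} of an index $i\in[t]$ is a bit string with two parts.
\begin{itemize}
\item \textbf{Parity tables:} Cut $\bm w_i$ into $d$ pieces of $\kappa/d$ bits. For each piece, list its inner products modulo two with all $t^{1/d}$ strings of that length.
\item \textbf{Noise tables:} Give each pair $(e,p)$ a distinct name of $2\kappa$ bits, cut into $2d$ pieces. There are $\kappa$ slots. They hold the first $\kappa$ pairs with $i(e,p)=i$ and $\eta(e,p)=1$. A pair is stored as $2d$ indicator vectors of length $t^{1/d}$, one for each piece of its name. Unused slots are zero.
\end{itemize}
A record has $d(1+2\kappa)t^{1/d}$ bits. Table I uses records to replace $M$ blocks of bits by $t$ slightly longer blocks and some public bits.

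\begin{table}[ht]
\caption{The Compression Step}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cl}
\hline
 & Input: blocks $\bm U_1,\ldots,\bm U_M\in\{0,1\}^\nu$\\
\hline
1: & For each $j\in[\nu]$ and $0\leq\beta<\lambda$, draw a fresh secret $(\bm w^{j\beta},z^{j\beta},\eta^{j\beta})$.\\
2: & Form the integers $A_{ej}=\sum_{\beta}2^\beta z_e^{j\beta}$.\\
3: & Publish $c^{j\beta}(e,p)=\langle\bm\xi(e,p),\bm w^{j\beta}_{i(e,p)}\rangle+\eta^{j\beta}(e,p)+\bit_\beta(A_{ej}+pU_{ej}) \bmod 2$.\\
4: & Return $t$ blocks. Block $i$ concatenates the records of $i$ under all $\nu\lambda$ secrets.\\
\hline
\end{tabular}
\end{table}

Together with the public bits, output block $i(e,p)$ determines the point $\bm A_e+p\bm U_e$ of a random line with direction $\bm U_e$. A finite difference along this line gives any monomial in $\bm U_e$ of degree below $P$. The result is a \emph{sum} of terms, each involving one output block. This property is preserved when the step is repeated.

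Let $r=t\Delta^L$ and draw $\bm x$ uniformly from $\{0,1\}^r$. Its bits are the blocks of level $L$. For $\ell=L,\ldots,1$, split the $t\Delta^\ell$ blocks of level $\ell$ into groups of $M$ and apply Table I to each group. The outputs form level $\ell-1$. Level zero consists of $t$ blocks $\bm W_1,\ldots,\bm W_t$ of length
\begin{equation}
\nu_0=\big(\lambda d(1+2\kappa)t^{1/d}\big)^L=t^{L/d}\kappa^{O(1)}. \label{nu}
\end{equation}
Let $\bm c$ collect all the published bits. Lemma 2 will compute from $\bm c$, for each $\rho\in[r]$, a list of $Q=\kappa^{O(1)}$ triples $(u_q,i_q,\bm J_q)$ such that, with high probability,
\begin{equation}
(-1)^{x_\rho}=\sum_{q=1}^Q u_q\,(-1)^{\langle\bm J_q,\bm W_{i_q}\rangle},\qquad |u_q|\leq\Gamma=t^{O(1)},\quad i_q\in[t],\quad \bm J_q\in\{0,1\}^{\nu_0}. \label{dec}
\end{equation}

\begin{remrk}
Three ingredients of Table I are borrowed from cryptography. Evaluating a polynomial from points on a line goes back to \cite{BF}. Treating modular shares as integers, when wrap--around is rare, is used in \cite{BKS}. Storing sparse noise in factored form inside a seed follows \cite{JLS}.
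\end{remrk}

\subsection{The Filter and the Input}
Put $\vartheta_i=\pi(i-1/2)/t$ and
\[
S_i(\phi)=\frac1t\sum_{|v|<t}\cos(v\vartheta_i)\exp(\jj v\phi),\qquad i\in[t].
\]
By the orthogonality of the discrete cosine transform, $S_i(\vartheta_{i'})$ is one if $i=i'$ and zero otherwise. Collect $D=Q(\nu_0+2)$ angles in $\bm\Theta=(\theta_q,\phi_q,\bm\chi_q)_{q\in[Q]}$, with $\bm\chi_q\in\R^{\nu_0}$, and define
\begin{equation}
F(\bm\Theta)=\Gamma\sum_{q=1}^Q\sum_{i=1}^t\cos(\theta_q)\,S_i(\phi_q)\exp(\jj\langle\bm W_i,\bm\chi_q\rangle). \label{F}
\end{equation}
Let $B=2^{\kappa^2}$, $\tau_0=B^D$, $m=2\tau_0$ and $s=4Qt^2$. The filter is defined by the Kronecker substitution
\begin{equation}
H(\omega):=\sum_{\tau=0}^{m-1}h_{*,\tau}\exp(\jj\tau\omega)=\exp(\jj\tau_0\omega)\,F(\omega,B\omega,\ldots,B^{D-1}\omega). \label{H}
\end{equation}
Thus the blocks $\bm W_i$ are stored in the tap positions.

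The frequencies depend only on $\bm c$. For $\rho\in[r]$, use the triples of \eqref{dec} to define $\bm\Theta_\rho\in[0,\pi]^D$ by
\[
\theta_q=\arccos(u_q/\Gamma),\qquad\phi_q=\vartheta_{i_q},\qquad\bm\chi_q=\pi\bm J_q .
\]
Compute integers $\delta_a\in[0,B)$ within distance one of $B\Theta_{\rho,a}/(2\pi)$, and put $\omega_\rho=2\pi\sum_{a=1}^D\delta_aB^{-a}$. The input is
\begin{equation}
a_k(n)=\frac1{\sqrt r}\sum_{\rho=1}^r\mathrm{Re}\big\{g_{k\rho}(n)\exp(-\jj\omega_\rho n)\big\}. \label{input}
\end{equation}
The real and imaginary parts of all the $g_{k\rho}$ are independent stationary Gaussian AR(1) processes with autocorrelation $\zeta^{|\tau|}$, where $\zeta=1-m^{-2}$.

\section{Learning with a Piecewise Monotone Spectrum}
We now turn to the upper bound. On a band where $\psi$ is nearly constant, a smoothly windowed Fourier expansion represents one tap by a few coefficients. A density with $K$ pieces needs only $K$ such windows, up to logarithmic factors. This yields a matrix $\bm\Phi$ with sparse columns such that $\bm\Phi^T\bm\Phi$ is within constant factors of $\bm R+\epsilon\bm I$.

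In the coordinates $\bm\theta=\bm\Phi\hs$, the unknown is still sparse and the regressors are well conditioned. Table II applies the Lasso in these coordinates. It is a preconditioned Lasso in the spirit of \cite{KKMR21}; our contribution here is the preconditioner. In the table, $\bm\Phi^{+}=(\bm\Phi^T\bm\Phi)^{-1}\bm\Phi^T$, $m'$ is the number of rows of $\bm\Phi$, and $\Lambda\geq1$ is an upper bound on $\Vert\hs\Vert/\sigma$.

\begin{table}[ht]
\caption{The Subband--Preconditioned Lasso}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cl}
\hline
1: & Set $\epsilon=1/(2T\Lambda^2)$ and build $\bm\Phi$ from $\psi$ (Appendix E).\\
2: & For each regressor $\bm a$, draw fresh standard Gaussian vectors $\bm g,\bm g'$.\\
3: & Stack the vectors $(\bm\Phi^{+})^T(\bm a+\sqrt\epsilon\,\bm g)+(\bm I-\bm\Phi\bm\Phi^{+})\bm g'$ as the rows of $\bm X$.\\
4: & Let $\hat{\bm\theta}$ minimize $\Vert\bm y-\bm X\bm\theta\Vert^2/(2T)+\mu\Vert\bm\theta\Vert_1$, where $\mu=c\,\sigma\sqrt{\log m'/T}$.\\
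5: & Return $\hat{\bm h}=\bm\Phi^{+}\hat{\bm\theta}$.\\
\hline
\end{tabular}
\end{table}

\begin{remrk}
Steps 2 and 3 are local. Step 4 needs only $\bm X^T\bm X$ and $\bm X^T\bm y$, which are sums over the nodes and can be obtained by consensus averaging.
\end{remrk}

\section{Theoretical Analysis}
\subsection{The Lower Bound}
\begin{ass}
There exist $\gamma\in(0,1/2)$ and $\alpha\in(0,1)$ with the following property. For every fixed $P\geq2$ there is a function $\varepsilon(t)=t^{-\omega(1)}$ such that, for all large $\kappa$ and at least half of all patterns, no circuit of size $2^{t^\alpha}$ distinguishes the bits \eqref{lpn} from uniform bits with advantage above $\varepsilon(t)$.
\end{ass}

This is a learning parity with noise (LPN) assumption, for a random matrix with $O(\log t)$ ones per row. It can also be read as a planted label cover problem \cite{CMMV} with linear projections. We have not found this exact distribution in the literature, and we do not derive its hardness from unstructured LPN.

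The usual criterion for sparse and structured LPN is that the dual code have large distance \cite{Alek,ADINZ,CRR}. The next lemma shows that the criterion is met. In addition, the spectral attacks on generators whose outputs involve two blocks \cite{LV,BBKK} need about as many outputs as the number of blocks times the alphabet size. That product is $t^2$ here, whereas \eqref{lpn} has $O(t^{1+\gamma})$ outputs.

\begin{lem}
Let $D_0=t/(2^{P+4}\Delta)$. For a $1-o(1)$ fraction of patterns, every set of at most $D_0$ of the bits \eqref{lpn} is uniformly distributed, and every non--empty parity of these bits has bias at most $\exp(-2D_0/\Delta)=\exp(-\Omega(t^{1-2\gamma}))$.
\end{lem}
See Appendix A for the proof. Lemma 1 is evidence for the assumption and is not used below.

By a Chernoff bound, in a $1-o(1)$ fraction of patterns every index is assigned to at most $2P\Delta$ pairs. We fix such a pattern among those provided by Assumption 1. In this subsection, implied constants may depend on $C$, $\gamma$, $\alpha$ and $\sigma$.

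\begin{lem}
There are $Q=\kappa^{O(1)}$, $\Gamma=t^{O(1)}$ and a map, computable in time $t^{O(1)}$ given the pattern, that sends any string $\bm c$ and any $\rho\in[r]$ to $Q$ triples in the ranges listed in \eqref{dec}. There is an event $\mathcal E$ of probability $1-o(1)$ on which, for the published $\bm c$, the identity \eqref{dec} holds for all $\rho$.
\end{lem}

\begin{lem}
Under Assumption 1, circuits of size $2^{t^\alpha-1}$ distinguish $(\bm x,\bm c)$ from $(\bm x,\bm c')$ with advantage $t^{-\omega(1)}$, where $\bm c'$ is uniform and independent of $\bm x$.
\end{lem}
Both lemmas are proved in Appendix B.

\begin{lem}
Equation \eqref{H} defines a real $s$--sparse vector $\hs\in\R^m$ with $\Vert\hs\Vert_1=t^{O(1)}$. On $\mathcal E$,
\[
\max_{\rho\in[r]}\big|H(\omega_\rho)-(-1)^{x_\rho}\exp(\jj\tau_0\omega_\rho)\big|=t^{-\omega(1)}.
\]
The input \eqref{input} has unit variance and a strictly positive rational spectral density with $4r$ pieces.
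\end{lem}
See Appendix C for the proof. We can now state the main result.

\begin{theorem}
Suppose that Assumption 1 holds, and fix $C\geq2$ and $\sigma>0$. There is a sequence of triples $(m,s,K)$, with $m\to\infty$ and
\[
(s\log m)^C\leq K\leq(\log m)^{O(1)},
\]
and for each triple a distribution over pairs $(\psi,\hs)$, with the following properties.
\begin{enumerate}
\item The density $\psi$ is strictly positive and rational, and has $K$ pieces. The vector $\hs$ is $s$--sparse, with $\Vert\hs\Vert_1\leq(\log m)^{O(1)}$ and $\hs^T\bm R\hs=1+o(1)$.
\item Every learner that runs in time $2^{(\log m)^C}$ and uses $T\leq K$ measurements, divided among the nodes in any way, satisfies on average over $(\psi,\hs)$
\begin{equation}
\mathrm{EMSE}\geq1-\frac{4T}{K}\ln\!\big(1+\sigma^{-2}\big)-o(1). \label{main}
\end{equation}
\end{enumerate}
\end{theorem}

The time bound includes every polynomial in $m$. With $T=o(K)$, such a learner does asymptotically no better than the zero filter. The support selection step of greedy methods fails as well, even if it may select far more than $s$ taps.

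\begin{cor}
In the setting of Theorem 1, consider a polynomial--time algorithm that uses $o(K)$ measurements and returns a set of $o(K)$ taps. This set contains the support of $\hs$ with probability $o(1)$.
\end{cor}
Theorem 1 and Corollary 1 are proved in Appendix D.

\subsection{The Upper Bound}
\begin{ass}
The $T$ regressors are independent. The density $\psi$ has $K$ pieces and is known, in the sense that its pieces, level crossings and integrals over intervals are available. The noise level $\sigma>0$ and a number $\Lambda\geq1$ with $\Vert\hs\Vert\leq\Lambda\sigma$ are known.
\end{ass}
The density may be unbounded, and it may vanish on whole bands.

\begin{lem}
Let $\psi$ have $K$ pieces and let $\epsilon\in(0,1/2]$. There is a real matrix $\bm\Phi$, with $O(K\log^3(m/\epsilon))$ non--zero entries per column, such that
\[
c_1\bm\Phi^T\bm\Phi\preceq\bm R+\epsilon\bm I\preceq c_2\bm\Phi^T\bm\Phi
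\]
for absolute constants $0<c_1\leq1\leq c_2$. For known $\psi$, it is computable in time polynomial in $m$, $K$ and $\log(1/\epsilon)$.
\end{lem}

\begin{theorem}
Suppose that Assumption 2 holds, and put $\mathcal L=\log(2mKT\Lambda)$. There is an absolute constant $c$ such that, for every $s$--sparse $\hs$ and $T\geq c\,sK\mathcal L^4$, the polynomial--time algorithm of Table II satisfies, with probability at least $1-c/m$,
\[
(\hat{\bm h}-\hs)^T\bm R(\hat{\bm h}-\hs)\leq c\,\sigma^2\,\frac{sK\mathcal L^4}{T}.
\]
\end{theorem}
Lemma 5 and Theorem 2 are proved in Appendix E.

For example, an ARMA input of fixed order has $K=O(1)$, however close its poles and zeros are to the unit circle. The same holds for a fixed number of flat bands. In these cases the white--input rate is attained up to logarithms, for all supports and with no separation of the taps.

Under Assumption 1, the sample size in Theorem 2 cannot be replaced by $(s\mathcal L)^{A}K^{1-\delta}$, for any constants $A,\delta>0$. Indeed, this quantity is $o(K)$ on the instances of Theorem 1 with $C>A/\delta$. Clipping the prediction turns a small error with probability $1-o(1)$ into a small EMSE, which would contradict \eqref{main}.

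\section{Conclusions}
Under Assumption 1, stationarity cannot replace whiteness in efficient sparse learning: the sample cost can exceed every polynomial in $s\log m$. For known spectra and independent regressors, the cost is at most $sK$ up to logarithms, and under the same assumption the exponent of $K$ is optimal.

Three questions remain. Our hard instances have $K$ polylogarithmic in $m$, so they do not show that $m^{\Omega(1)}$ measurements are ever needed. It would be desirable to replace Assumption 1 by unstructured LPN. Finally, Theorem 2 does not cover an unknown spectrum or a single delay line.

\appendices
\section{Proof of Lemma 1}
Let $\mathcal S\subseteq[M]\times[P]$ be non--empty. The parity of \eqref{lpn} over $\mathcal S$ is unbiased unless two conditions hold:
\begin{enumerate}
\item every $e$ occurs in an even number of pairs of $\mathcal S$;
\item for every $i$, the vectors $\bm\xi(e,p)$ with $(e,p)\in\mathcal S$ and $i(e,p)=i$ sum to zero modulo two.
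\end{enumerate}
If both hold, the bias is $(1-2/\Delta)^{|\mathcal S|}$. It therefore suffices to exclude such sets of size $w\leq D_0$.

A set satisfying the first condition has even size $w$ and involves at most $w/2$ values of $e$. The number of these sets is at most $\binom{M}{w/2}2^{Pw/2}\leq(6\cdot2^PM/w)^{w/2}$.

Now draw the pattern uniformly. If the pairs of $\mathcal S$ receive exactly $v$ distinct indices, the second condition has probability $t^{-v}$. Its total probability is thus at most
\[
\sum_{v=1}^w\binom tv\Big(\frac vt\Big)^wt^{-v}\leq2\Big(\frac wt\Big)^w .
\]
The expected number of sets of size $w$ satisfying both conditions is at most $2(6\cdot2^P\Delta w/t)^{w/2}$. This tends to zero for fixed $w$, and is at most $2(3/8)^{w/2}$ for $w\leq D_0$. By dominated convergence, the sum over $w\leq D_0$ is $o(1)$.

\section{Proofs of Lemmas 2 and 3}
\subsection{Proof of Lemma 2}
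Let $\mathcal E$ be the event that, in every execution of Table I, no record has more than $\kappa$ noisy pairs to store and every $A_{ej}$ satisfies $A_{ej}+P<2^\lambda$.

A record overflows with probability at most $\binom{2P\Delta}{\kappa}\Delta^{-\kappa}\leq(2P)^\kappa/\kappa!=t^{-\omega(1)}$, and there are $t^{O(1)}$ records. By \eqref{par} and \eqref{nu}, all blocks have length at most $t$ for large $t$. Hence there are at most $Lt^{L+2}$ integers $A_{ej}$, each uniform on $2^\lambda=t^{L+3}$ values. It follows that $\mathcal E$ has probability $1-o(1)$.

Work on $\mathcal E$, and consider one execution of Table I. Fix $(e,p,j,\beta)$ and let $i=i(e,p)$. The parity tables give
\[
(-1)^{\langle\bm\xi(e,p),\bm w_i^{j\beta}\rangle}=\prod_{a=1}^d(1-2Y_a),
\]
where the $Y_a$ are entries of output block $i$ at positions determined by $\bm\xi(e,p)$, $j$ and $\beta$. Likewise, $\eta^{j\beta}(e,p)$ is a sum over the $\kappa$ slots. Each summand is a product of $2d$ entries, at positions determined by the name of $(e,p)$. By Step 3 and the absence of wrap--around,
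\begin{equation}
A_{ej}+pU_{ej}=\sum_{\beta=0}^{\lambda-1}2^{\beta-1}\Big(1-(-1)^{c^{j\beta}(e,p)}(-1)^{\langle\bm\xi(e,p),\bm w_i^{j\beta}\rangle}\big(1-2\eta^{j\beta}(e,p)\big)\Big). \label{share}
\end{equation}
The right hand side is a polynomial in the entries of the single block $i(e,p)$. It has degree at most $3d$ and $O(\kappa^2)$ terms. Its coefficients are $O(2^\lambda)$ and depend only on the pattern and on $\bm c$.

Let $j_1,\ldots,j_g\in[\nu]$ with $0\leq g<P$. The polynomial $p\mapsto\prod_{a\leq g}(A_{ej_a}+pU_{ej_a})$ has degree at most $g$, and its coefficient of $p^g$ is $\prod_aU_{ej_a}$. Its $g$th finite difference gives
\begin{equation}
\prod_{a=1}^gU_{ej_a}=\frac1{g!}\sum_{p=1}^{g+1}(-1)^{g+1-p}\binom g{p-1}\prod_{a=1}^g(A_{ej_a}+pU_{ej_a}). \label{diff}
\end{equation}
Substitute \eqref{share} into \eqref{diff}, noting that $i(e,p)$ does not depend on $j$. A monomial of degree $g$ in one input block becomes a combination of $\kappa^{O(1)}$ monomials, with coefficients of size $t^{O(1)}$. Each new monomial has degree at most $3dg$ and involves one output block.

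Start from $(-1)^{x_\rho}=1-2x_\rho$ and apply this substitution $L$ times. The degrees at level $\ell$ are at most $(3d)^{L-\ell}$, which is below $P$ for $\ell\geq1$, so \eqref{diff} always applies. Since $L$, $d$ and $P$ are constants, we end with $\kappa^{O(1)}$ monomials of bounded degree. Each involves one block $\bm W_i$ and has a coefficient of size $t^{O(1)}$.

Finally, write each bit $Y$ as $(1-(-1)^Y)/2$, expand, and pad with zero terms to a common length $Q$. This gives \eqref{dec}. The formal expansion is defined for every string $\bm c$ and obeys the same bounds.

\subsection{Proof of Lemma 3}
For every integer $v\geq0$,
\[
\bit_\beta(A_{ej}+v)=z_e^{j\beta}+\bit_\beta\big((A_{ej}\bmod2^\beta)+v\big)\pmod2 .
\]
Let $b^{j\beta}$ denote the parities \eqref{lpn} of the secret $(j,\beta)$. Then
\begin{equation}
c^{j\beta}(e,p)=b^{j\beta}(e,p)+\bit_\beta\big((A_{ej}\bmod2^\beta)+pU_{ej}\big)\pmod2. \label{tri}
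\end{equation}
The last term depends only on the input blocks and on the secrets $(j,\beta')$ with $\beta'<\beta$.

List the executions of Table I in the order in which they are performed. Within each execution, list the secrets by increasing $\beta$. Write $\bm b_1,\bm b_2,\ldots$ and $\bm c_1,\bm c_2,\ldots$ for the corresponding arrays; there are $t^{O(1)}$ of them. The input blocks of an execution are functions of $\bm x$ and of earlier secrets. By \eqref{tri}, $\bm c_a=\bm b_a+\bm o_a$ modulo two, where $\bm o_a$ is a function of $\bm x$ and of the secrets \emph{preceding} the $a$th.

Let $\mathcal H_a$ be the distribution of $(\bm x,\bm c_1,\ldots,\bm c_a)$, followed by independent uniform arrays in the remaining positions. Given a challenge array $\bm b$, sample $\bm x$ and the first $a-1$ secrets. Output $(\bm x,\bm c_1,\ldots,\bm c_{a-1},\bm b+\bm o_a)$, followed by uniform arrays. The output has law $\mathcal H_a$ if $\bm b$ follows \eqref{lpn}, and law $\mathcal H_{a-1}$ if $\bm b$ is uniform.

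This procedure has size $t^{O(1)}$. By Assumption 1, circuits of size $2^{t^\alpha-1}$ distinguish $\mathcal H_a$ from $\mathcal H_{a-1}$ with advantage at most $\varepsilon(t)$. Summing over $a$ proves the lemma.

\section{Proof of Lemma 4}
Expand \eqref{F} into exponentials $\exp(\jj\langle\bm v,\bm\Theta\rangle)$ with integer vectors $\bm v$. There are at most $4Qt^2$ terms. Their coefficients are real, and their absolute values sum to at most $2\Gamma Qt$. Each $\bm v$ has entries of magnitude below $t$ and satisfies $\Vert\bm v\Vert_1\leq t+\nu_0$.

In \eqref{H}, such a term becomes a tap at position $\tau_0+\sum_av_aB^{a-1}$. Since $t\leq B$, this position lies strictly between $0$ and $2\tau_0$. This proves the first claim.

On $\mathcal E$, the interpolation property of $S_i$ and \eqref{dec} give $F(\bm\Theta_\rho)=(-1)^{x_\rho}$. Modulo $2\pi$,
\[
B^{a-1}\omega_\rho=2\pi\Big(\frac{\delta_a}B+\sum_{a'>a}\delta_{a'}B^{a-1-a'}\Big),
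\]
and the inner sum lies in $[0,1/B)$. Hence $B^{a-1}\omega_\rho$ is within $4\pi/B$ of $\Theta_{\rho,a}$, modulo $2\pi$. The error in the lemma is therefore at most $2\Gamma Qt(t+\nu_0)\cdot4\pi/B$. This is $t^{-\omega(1)}$, because $B=t^\kappa$.

The process \eqref{input} has autocorrelation $r^{-1}\sum_\rho\zeta^{|\tau|}\cos(\omega_\rho\tau)$. Its density is
\[
\psi(\omega)=\frac1{2\pi r}\sum_{\rho=1}^r\sum_{\pm}\frac{1-\zeta^2}{1-2\zeta\cos(\omega\pm\omega_\rho)+\zeta^2}>0 .
\]
This is a ratio of polynomials in $\cos\omega$, of degrees at most $2r-1$ and $2r$. Its derivative with respect to $\cos\omega$ changes sign at most $4r-2$ times. Thus $\psi$ has $4r$ pieces.

\section{Proofs of Theorem 1 and Corollary 1}
\emph{Parameters.} Put $K=4r$, and let $(\psi,\hs)$ be generated as in Section III, conditioned on $\mathcal E$. We have $\log m=1+D\kappa^2$. By \eqref{par} and \eqref{nu}, for large $t$,
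\[
t^{L/d}\leq\log m\leq t^{2L/d},\qquad(\log m)^C\leq t^{\alpha/2},\qquad s\log m\leq t^4 .
\]
Also $r\geq2^{-L}t^{1+\gamma L}\geq t^{4C}$. Since $t$ is at most a power of $\log m$, the stated bounds on $K$ and $\Vert\hs\Vert_1$ follow.

\emph{Outputs that do not involve the filter.} Let $\bm X\in\{\pm1\}^r$ have entries $(-1)^{x_\rho}$. For $k=0,\ldots,N$, define
\[
f_{k\rho}(n)=\mathrm{Re}\{g_{k\rho}(n)\exp(\jj\omega_\rho(\tau_0-n))\},\qquad y_k^\circ(n)=\frac{\bm f_k^T(n)\bm X}{\sqrt r}.
\]
Given the frequencies and $\bm x$, each $\bm f_k(n)$ is $\mathcal N(\bm0,\bm I_r)$, so $y_k^\circ(n)$ is $\mathcal N(0,1)$. By \eqref{input},
\[
\bm a_k^T(n)\hs=\frac1{\sqrt r}\sum_\rho\mathrm{Re}\Big\{\exp(-\jj\omega_\rho n)\sum_\tau h_{*,\tau}\exp(\jj\tau\omega_\rho)\,g_{k\rho}(n-\tau)\Big\}.
\]
For $\tau<m$ we have $\E|g_{k\rho}(n-\tau)-g_{k\rho}(n)|^2=4(1-\zeta^\tau)\leq4/m$. Replacing $g_{k\rho}(n-\tau)$ by $g_{k\rho}(n)$ therefore changes each term of the outer sum by at most $2\Vert\hs\Vert_1/\sqrt m=t^{-\omega(1)}$ in root mean square. The inner sum then becomes $H(\omega_\rho)g_{k\rho}(n)$. The terms for different $\rho$ are independent and centered. By Lemma 4, for every outcome of the construction in $\mathcal E$,
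\begin{equation}
\E\big[(\bm a_k^T(n)\hs-y_k^\circ(n))^2\big]=t^{-\omega(1)}. \label{close}
\end{equation}
In particular, $\hs^T\bm R\hs=1+o(1)$, which completes the first part of the theorem.

\emph{Three experiments.} Fix a learner and a constant $Y>0$. Let $\bar y$ be its prediction clipped to $[-Y,Y]$, write $y^\circ=y_0^\circ(1)$, and set
\[
Z=(\bar y-y^\circ)^2\,\mathbf 1\{|y^\circ|\leq Y\}.
\]
Then $0\leq Z\leq4Y^2$ and $Z\leq(\hat y-y^\circ)^2$. Let $\E_1,\E_2,\E_3$ denote expectation in the following experiments.
\begin{enumerate}
\item The construction is conditioned on $\mathcal E$, and the data follow \eqref{model}.
\item There is no conditioning, and the observed outputs are $y_k^\circ(n)+v_k(n)$.
\item As in the second, except that the frequencies are computed from a uniform string $\bm c'$ independent of $\bm x$.
\end{enumerate}
By \eqref{close} and the triangle inequality,
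\begin{equation}
\sqrt{\mathrm{EMSE}}\geq\sqrt{\E_1Z}-o(1). \label{e1}
\end{equation}

Given the construction and all the processes $g_{k\rho}$, the outputs in the first two experiments are Gaussian with covariance $\sigma^2\bm I$. Their Kullback--Leibler divergence is the squared distance between their means, divided by $2\sigma^2$. On $\mathcal E$, its expectation is $Tt^{-\omega(1)}=o(1)$ by \eqref{close}. Pinsker's inequality and $\Pr(\mathcal E)=1-o(1)$ give $\E_1Z=\E_2Z+o(1)$.

The second experiment can be run from $(\bm x,\bm c)$ alone, without $\hs$. Consider the test that runs it and accepts with probability $Z/(4Y^2)$. Up to an $o(1)$ error from sampling at finite precision, this test is a circuit of size $2^{O((\log m)^C)}=2^{O(t^{\alpha/2})}$. On $(\bm x,\bm c')$ it runs the third experiment. Lemma 3 gives $\E_2Z=\E_3Z+o(1)$.

\emph{The third experiment.} Let $\mathcal Z$ collect the frequencies, all the processes $g_{k\rho}$ and the learner's coins. It is independent of $\bm X$. Let $\bm y$ be the vector of the $T$ observed outputs. The Gaussian entropy bound and Jensen's inequality give, in nats,
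\[
I(\bm X;\bm y\mid\mathcal Z)\leq\sum_{k\geq1}\sum_{n=1}^{l_k}\frac12\E\ln\Big(1+\frac{\Vert\bm f_k(n)\Vert^2}{r\sigma^2}\Big)\leq\frac T2\ln(1+\sigma^{-2}).
\]
Put $\bar{\bm X}=\E[\bm X\mid\bm y,\mathcal Z]$. By Pinsker's inequality, $\E\bar X_\rho^2\leq2I(X_\rho;\bm y\mid\mathcal Z)$. The $X_\rho$ are independent, so these mutual informations sum to at most $I(\bm X;\bm y\mid\mathcal Z)$. Thus $\E\Vert\bar{\bm X}\Vert^2\leq T\ln(1+\sigma^{-2})$.

The best predictor of $y^\circ$ from $(\bm y,\mathcal Z)$ is $\bm f_0^T(1)\bar{\bm X}/\sqrt r$, and $\bm f_0(1)$ is independent of $\bar{\bm X}$. Hence
\[
\E_3(\bar y-y^\circ)^2\geq1-\frac{\E\Vert\bar{\bm X}\Vert^2}r\geq1-\frac Tr\ln(1+\sigma^{-2}).
\]
When $|y^\circ|>Y$ we have $(\bar y-y^\circ)^2\leq4(y^\circ)^2$. So, for a standard Gaussian variable $G$,
\[
\E_1Z\geq1-\frac{4T}K\ln(1+\sigma^{-2})-4\E\big[G^2\mathbf 1\{|G|>Y\}\big]-o(1).
\]
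Since $Y$ is an arbitrary constant, this and \eqref{e1} prove \eqref{main}.

\emph{Proof of Corollary 1.} Let the returned set have size $w\leq w_0=o(K)$. Take $T'=\lceil\sqrt{K(w_0+2)}\rceil=o(K)$ further independent measurements, and fit least squares on this set. Let $\mathcal A$ be the smallest EMSE of a fixed filter supported on the set. Then $\mathcal A\leq1+o(1)$, and $\mathcal A=0$ if the set contains the support.

For jointly Gaussian data, the expected EMSE of the fit is $\mathcal A+(\sigma^2+\mathcal A)w/(T'-w-1)=\mathcal A+o(1)$. The combined learner therefore has EMSE at most one minus the probability of containment, plus $o(1)$. By \eqref{main}, this probability is $o(1)$.

\section{Proofs of Lemma 5 and Theorem 2}
\subsection{Proof of Lemma 5}
For $\bm v\in\R^m$, let $V(\omega)=\sum_\tau v_\tau\exp(\jj\tau\omega)$. Then
\[
\bm v^T\bm R\bm v=\int_0^\pi|V|^2\psi,\qquad\int_0^\pi|V|^2=\pi\Vert\bm v\Vert^2 .
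\]
Put $\delta=\epsilon/m^2$ and $\mathcal L_0=\log(m/\epsilon)$.

\emph{Partition.} Cut each monotone piece at dyadic levels of $\psi$. This splits $[0,\pi]$ into $O(K\mathcal L_0)$ intervals of three kinds.
\begin{itemize}
\item On the first kind, $\psi\leq\epsilon$. These intervals contribute at most $\pi\epsilon\Vert\bm v\Vert^2$ in total and are discarded.
\item On the second kind, $\psi\geq1/\delta$. These intervals have length at most $\delta$. We call any interval of such length \emph{short}.
\item On an interval $J$ of the third kind, $p_J\leq\psi\leq2p_J$ for some $p_J>0$.
\end{itemize}
Subdivide each interval $J$ of the third kind that is not short. From each endpoint, take the intervals $I$ formed by the points at distance between $x$ and $2x$, for $x=|J|/4,|J|/8,\ldots$, until $x\leq\delta$. This leaves two short intervals and produces $O(\mathcal L_0)$ \emph{regular} ones. The concentric doubles $2I$ of the regular intervals lie in $J$, and no point belongs to more than six of them.

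\emph{Short intervals.} For each of the $O(K\mathcal L_0)$ short intervals $I$, choose $\omega_I\in I$. Include the row that maps $\bm v$ to $(\int_I\psi)^{1/2}V(\omega_I)$. On $I$,
\[
|V(\omega)-V(\omega_I)|^2\leq\delta^2m^3\Vert\bm v\Vert^2\leq\epsilon\Vert\bm v\Vert^2 .
\]
Consider the total energy of these rows, and the integral of $|V|^2\psi$ over the short intervals. Each is at most twice the other plus $2\epsilon\Vert\bm v\Vert^2$.

\emph{Regular intervals.} Let $I\subset J$ be regular, with length $\ell$, and put $k_0=\lceil\log(20m/\epsilon)\rceil$. Convolve the indicator of the concentric interval $\frac32I$ with $k_0$ copies of the uniform density on $[-\ell/(4k_0),\ell/(4k_0)]$. The resulting window $\varphi_I$ satisfies
\[
\mathbf 1_I\leq\varphi_I\leq\mathbf 1_{2I},\qquad|\hat\varphi_I(u)|\leq\frac{3\ell}2\Big(\frac{4k_0}{\ell|u|}\Big)^{k_0},
\]
where $\hat\varphi_I(u)=\int\varphi_I(\omega)\exp(\jj u\omega)\,d\omega$. For each integer $n$, include the row whose entry in column $\tau$ is $\sqrt{p_J/(2\ell)}\,\hat\varphi_I(\tau-\pi n/\ell)$.

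By Parseval's identity on $2I$, these rows have total energy $p_J\int|V\varphi_I|^2$. This lies between $\frac12\int_I|V|^2\psi$ and $\int_{2I}|V|^2\psi$. Summed over all regular intervals, the upper bounds total at most $6\,\bm v^T\bm R\bm v$.

\emph{Truncation.} With $x=|\ell\tau/\pi-n|$, an entry has squared magnitude at most $2p_J\ell(2k_0/x)^{2k_0}$. Set to zero all entries with $x>4k_0$. At most $8k_0+1$ entries remain per column and interval. The deleted ones have squared sum at most
\[
4p_J\ell\,4^{-k_0}\Big(1+\frac{4k_0}{2k_0-1}\Big)\leq20\,p_J\ell\,4^{-k_0}.
\]
The numbers $p_J\ell$ sum to at most $\int\psi=1$. So the entire deleted matrix has squared Frobenius norm at most $20m4^{-k_0}\leq\epsilon$.

Finally, split the complex rows into real and imaginary parts, drop the zero rows, and append $\sqrt\epsilon\,\bm I$. Call the result $\bm\Phi$. It has $O(K\mathcal L_0^3)$ non--zero entries per column. All additive errors above are $O(\epsilon\Vert\bm v\Vert^2)$, and both $\Vert\bm\Phi\bm v\Vert^2$ and $\bm v^T(\bm R+\epsilon\bm I)\bm v$ are at least $\epsilon\Vert\bm v\Vert^2$. These two quadratic forms therefore agree up to absolute constant factors. Each $\hat\varphi_I$ is an explicit product of sinc functions and a phase, which gives the running time.

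\subsection{Proof of Theorem 2}
We use the following consequence of \cite[Theorems 7.13 and 7.16]{Wain}.

\textbf{Fact:} Let $\bm X\in\R^{T\times m'}$ have i.i.d.\ centered Gaussian rows, with covariance eigenvalues in $[c_1,c_2]$. Let $\bm y=\bm X\bm\theta+\bm e$, where $\bm\theta$ is $s'$--sparse. There is a constant $c$, depending only on $c_1$ and $c_2$, such that the following holds with probability at least $1-c\exp(-T/32)$ whenever $T\geq cs'\log m'$. If $\mu\geq2\Vert\bm X^T\bm e\Vert_\infty/T$, every Lasso solution satisfies $\Vert\hat{\bm\theta}-\bm\theta\Vert\leq c\sqrt{s'}\,\mu$.

In Table II, the rows of $\bm X$ have covariance
\[
(\bm\Phi^+)^T(\bm R+\epsilon\bm I)\bm\Phi^++\bm I-\bm\Phi\bm\Phi^+ .
\]
The matrix $\bm\Phi\bm\Phi^+$ is an orthogonal projector, so Lemma 5 places the eigenvalues in $[c_1,c_2]$. The vector $\bm\theta=\bm\Phi\hs$ is $s'$--sparse with $s'=O(sK\mathcal L^3)$. Moreover, $m\leq m'=O(mK\mathcal L^3)$.

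Since $\bm\Phi^+\bm\Phi=\bm I$, we have $\bm y=\bm X\bm\theta+\bm e$ with $\bm e=\bm v-\sqrt\epsilon\,\bm G\hs$. Here $\bm v$ is the measurement noise and $\bm G$ has the vectors $\bm g$ as rows. By Gaussian tail bounds, three events hold with probability $1-O(1/m)$:
\begin{itemize}
\item all columns of $\bm X$ have norm $O(\sqrt T)$;
\item $\Vert\bm X^T\bm v\Vert_\infty=O(\sigma\sqrt{T\log m'})$, since $\bm v$ is independent of $\bm X$;
\item $\Vert\sqrt\epsilon\,\bm G\hs\Vert\leq2\sqrt{\epsilon T}\,\Vert\hs\Vert\leq2\sigma$.
\end{itemize}
By the Cauchy--Schwarz inequality, the value of $\mu$ in Step 4 is then admissible, for a large enough absolute constant. The Fact and Lemma 5 yield
\[
(\hat{\bm h}-\hs)^T\bm R(\hat{\bm h}-\hs)\leq c_2\Vert\bm\Phi\bm\Phi^+(\hat{\bm\theta}-\bm\theta)\Vert^2\leq c_2\Vert\hat{\bm\theta}-\bm\theta\Vert^2=O\Big(\frac{\sigma^2sK\mathcal L^4}T\Big),
\]
which proves the theorem.

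\end{document}
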